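# The Cost of Estimating a Two-Parameter Family of Normalizing Constants: An Area Law and the Optimal Reference Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-parameter exponential family whose sufficient statistic is of size $N$ and whose log normalizing constant, divided by $N$, converges to a function $\varphi$. We may draw the sufficient statistic exactly, at reference points chosen sequentially, and we know nothing else about the family. The goal is to estimate the log normalizing constant, relative to its value at one point, uniformly over the parameter square and to a fixed accuracy $\varepsilon$. We show that the minimax number of draws over the models with limit $\varphi$ is
$$\Big(\int\sqrt{\det D^2\varphi}+o(1)\Big)\frac{N\log^2N}{2\pi\varepsilon^2}.$$
The integral is the area of the parameter space in the limiting Fisher metric. One procedure attains this value for all $\varphi$ at once. No smoothness is assumed, so phase transitions are allowed, and they add nothing to the leading term. Where the information matrices converge locally uniformly to a positive definite limit, the lower bound holds in a small neighborhood of the given model and in each open set of parameters separately. If that region carries all of the area, and the area is positive, then Jeffreys' prior is the only locally minimax distribution for the reference points.

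*Key words and phrases:* Beurling transform, Gaussian free field, Jeffreys' prior, optimal design, path sampling, ratios of normalizing constants.

## 1 Introduction

Many Monte Carlo studies need a normalizing constant as a function of a parameter. In an exponential family with an intractable normalizing constant, this function determines the likelihood surface (Geyer and Thompson, 1992). In empirical Bayes analysis it is the marginal likelihood of the hyperparameter (Buta and Doss, 2011). In statistical physics its logarithm gives the free energy (Ferrenberg and Swendsen, 1989). The usual approach is to simulate at several reference points, estimate the ratios of their normalizing constants, and reach the other parameter values by reweighting.

Doss and Tan (2014) obtained standard errors for the estimated ratios when the reference points are given. In discussing the Ising model they made two observations. With an external field the parameter is two-dimensional, and a separate simulation at every node of a fine grid is too expensive. Also, the set of parameter values at which reweighting can be trusted has no simple description in terms of the reference points and sample sizes. Behind both observations are two questions that must be faced before any standard error is computed: how many draws does the whole surface require, and where should they be taken?

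To make this precise, let $\Theta=[0,1]^2$ and let $\mu$ be a finite nonzero measure on $[0,N]^2$. For $\theta\in\Theta$ put
$$\pi_\theta(dt)=\frac{e^{\theta\cdot t}\mu(dt)}{z_\theta},\qquad \psi_\mu(\theta)=\log\frac{z_\theta}{z_0}. \tag{1.1}$$
Here $\pi_\theta$ is the distribution of the sufficient statistic $T$, and $N$ is proportional to the number of sites or observations. Other rectangles reduce to this case by shifting and scaling the coordinates. As in Kong et al. (2003), $\mu$ is regarded as unknown.

A *procedure* chooses a reference point $\theta_1$, observes $T_1\sim\pi_{\theta_1}$, chooses $\theta_2$, and so on. It may use all earlier draws and may randomize. After a possibly random number $n$ of draws it reports a function $\hat\psi$, and its error is
$$\|\hat\psi-\psi_\mu\|=\sup_{\theta\in\Theta}|\hat\psi(\theta)-\psi_\mu(\theta)|.$$

The published answers that we know of concern a single ratio or a single parameter. For path sampling, Gelman and Meng (1998) showed that the optimal distribution of the reference points along a path is a generalized Jeffreys prior, and they related the choice of path to distance in the Fisher metric. Physicists call this distance thermodynamic length (Crooks, 2007). Worst-case sample sizes for one ratio were studied by Štefankovič, Vempala and Vigoda (2009), Huber (2015) and Kolmogorov (2018), and more recently by Harris et al. (2026) and Guo et al. (2026). Harris and Kolmogorov (2020) estimate the whole curve in a one-parameter family. For several parameters, Roy and Evangelou (2024) propose criteria by which a fixed number of reference points can be chosen numerically.

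We show that for two parameters the quantity that matters is area. We determine the number of draws, including its constant, for every limiting model. We construct one procedure that attains it in all of them. Under a regularity condition, we also show that an efficient procedure must spread its draws uniformly with respect to Fisher area.

Section 2 describes the procedure and states the upper bound. Section 3 gives the lower bound and its consequences for the choice of reference points. Section 4 treats a multinomial model and the Ising model. The proofs are in the Appendix.

## 2 An Area Law for the Number of Draws

### 2.1 The Fisher Area

The accuracy $\varepsilon>0$ is fixed throughout, and $N\to\infty$. Put
$$n_*=\frac{N\log^2N}{2\pi\varepsilon^2}.$$
We use two conditions on a sequence of models $\mu_N$. Only the first is needed for the upper bound.

**C1** The functions $N^{-1}\psi_{\mu_N}$ converge pointwise on $\Theta$ to a function $\varphi$.

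**C2** On an open set $O\subset(0,1)^2$, the limit $\varphi$ is twice continuously differentiable with positive definite Hessian, and $N^{-1}D^2\psi_{\mu_N}\to D^2\varphi$ uniformly on compact subsets of $O$.

Under C1 the function $\varphi$ is convex. By Alexandrov's theorem it has a Hessian at almost every point, and we define
$$\mathcal A(U)=\int_U\sqrt{\det D^2\varphi(\theta)}\,d\theta,\qquad U\subset\Theta. \tag{2.1}$$
A curve across which $\nabla\varphi$ jumps contributes nothing to (2.1). When $\mathcal A(\Theta)>0$, the measure $\mathcal A(\cdot)/\mathcal A(\Theta)$ is Jeffreys' prior for the limiting model.

### 2.2 A Heuristic Calculation

The following calculation is not used in the proofs, but it explains the answer. A draw at $\theta$ is an unbiased observation of $\nabla\psi_\mu(\theta)$, and its covariance matrix is the Fisher information. Choose local coordinates in which this matrix is the identity, and take $\kappa$ draws per unit area.

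If the noisy gradients are integrated by least squares, the error resembles a Gaussian free field on a region with diameter of order $\sqrt N$. Its variance at a point is about $(\log N)/(4\pi\kappa)$. Its maximum is about $(\log N)/\sqrt{2\pi\kappa}$ (Bolthausen, Deuschel and Giacomin, 2001). Setting this equal to $\varepsilon$, and multiplying $\kappa$ by the total area $N\mathcal A(\Theta)$, gives $\mathcal A(\Theta)n_*$.

This reasoning presumes that the information matrix is known and varies slowly. Condition C1 gives neither. Near a first-order transition the information is of order $N^2$ in a strip with width of order $1/N$, whose location is unknown. The information may also oscillate at every scale between $1/N$ and $1$.

### 2.3 A Procedure That Attains the Area Law

We index the reference points by $u=\theta+N^{-1}E_\theta(T)$. In this coordinate a narrow transition strip is spread over a region of ordinary size. The procedure has three stages.

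**Stage 1** A pilot study with $O(N\log N)$ draws approximates the map $u\mapsto\theta$.

**Stage 2** This map is smoothed by a heat flow adapted to its local shape. The smoothing yields a bound, computable from the pilot study, on a weighted trace of the covariance matrix of a draw.

**Stage 3** The main sample is taken with intensity proportional to this bound. The surface is recovered by path sampling, averaged over the rays that leave each point.

**Theorem 1** *For each $\varepsilon>0$ there is a procedure, depending only on $N$ and $\varepsilon$, with the following properties.*

1. *As $N\to\infty$, $\sup_\mu P_\mu(\|\hat\psi-\psi_\mu\|>\varepsilon)\to0$. The supremum is over all finite nonzero measures on $[0,N]^2$.*
2. *For every sequence $\mu_N$ satisfying C1 and every $\eta>0$,*
$$P_{\mu_N}\big(n\le(\mathcal A(\Theta)+\eta)\,n_*\big)\to1.$$
3. *The procedure never uses more than $(1+o(1))n_*$ draws.*

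By Part 1, $\hat\psi\pm\varepsilon$ is a simultaneous confidence band whose coverage tends to one uniformly over all models.

## 3 Choice of the Reference Points

No lower bound can hold at a single model, since a procedure could simply report that model's surface. We therefore let $\mathcal N(\mu_N)$ be the set of measures $e^{h}\mu_N$ with
$$|h(t)-h(t')|\le\frac{|t-t'|}{\sqrt N\log N}\qquad\text{for all }t,t'\in[0,N]^2. \tag{3.1}$$
Such a perturbation changes $\psi_{\mu_N}$ by $o(\sqrt N)$, so it leaves $\varphi$ unchanged. Write $n(U)$ for the number of draws whose reference point lies in $U$.

**Theorem 2** *Assume C1 and C2, and consider any procedure that uses at most $N^2$ draws. There are models $\mu_N'\in\mathcal N(\mu_N)$ such that, for every open $U\subset O$ and every $\eta>0$,*
$$P_{\mu'_N}\big(\|\hat\psi-\psi_{\mu'_N}\|\le\varepsilon\ \text{ and }\ n(U)\le(\mathcal A(U)-\eta)\,n_*\big)\to0 .$$

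Thus a shortage of draws in $U$ cannot be made up by sampling elsewhere, and it causes failure with probability tending to one. The procedure is allowed to know $\mu_N$.

**Corollary 1**

1. *Let $\varphi$ be any function that occurs as a limit in C1. For every procedure there is a sequence of models with limit $\varphi$ along which, for every $\eta>0$,*
$$P\big(\|\hat\psi-\psi\|\le\varepsilon\ \text{ and }\ n\le(\mathcal A(\Theta)-\eta)\,n_*\big)\to0.$$
2. *Assume C1 and C2, with $\mathcal A(O)=\mathcal A(\Theta)>0$. Suppose that along every sequence in $\mathcal N(\mu_N)$ a procedure has error at most $\varepsilon$ with probability tending to one, and has $n\le(\mathcal A(\Theta)+o_P(1))n_*$. Then along some such sequence the empirical distribution of its reference points converges weakly, in probability, to Jeffreys' prior.*

Part 1 does not require C2. It shows that Part 2 of Theorem 1 is sharp for every $\varphi$. The choice $\varphi(\theta)=|\theta|^2/2$, which has area $1$, shows that Part 3 is sharp too.

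**Remarks**

1. Suppose that the reference points are fixed in advance and are asymptotically uniform on $\Theta$. Theorem 2, applied to small squares, shows that accuracy $\varepsilon$ throughout $\mathcal N(\mu_N)$ requires $\liminf n/n_*\ge\sup_O\sqrt{\det D^2\varphi}$. A uniform grid therefore pays for the supremum of the area element, whereas the optimal design pays for its average.

2. Suppose that for each $\theta$ a Markov chain can be run to within total variation distance $N^{-2}$ of $\pi_\theta$. By coupling, Theorem 1 remains true when each draw is replaced by one such run. We do not claim that the resulting number of Markov chain steps is optimal.

3. The lower bounds concern procedures that learn about the model only through draws of $T$. Methods that exploit the structure of the underlying configurations are not covered. The procedure of Theorem 1 is designed for the proof, and the convergence may be very slow. We have not shown that the usual reweighting estimator attains the same bound.

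## 4 Illustrations

### 4.1 The Gain over a Uniform Grid

Take $N_0$ independent sites with three states each. Let $T$ count the sites in states 1 and 2, and let $\theta\in[-b,b]^2$. The log normalizing constant per site is $\log(1+e^{\theta_1}+e^{\theta_2})$. Its Hessian has determinant $p_0p_1p_2$, the product of the cell probabilities, and C2 holds on the open square.

The area $\mathcal A_b$ per site increases with $b$ to the Dirichlet integral $\Gamma(1/2)^3/\Gamma(3/2)=2\pi$. The optimal number of draws is
$$(1+o(1))\,\frac{\mathcal A_b}{2\pi}\,\frac{N_0\log^2N_0}{\varepsilon^2},$$
so the constant stays below $1$ however large the fixed square is. By Remark 1, a uniform grid needs at least $4b^2/\sqrt{27}$ in place of $\mathcal A_b$. The loss exceeds a factor of $12$ when $b=10$, and it is unbounded in $b$.

### 4.2 The Ising Model with an External Field

On a square torus with $N_0$ sites, let $T=(\sum_{i\sim j}x_ix_j,\sum_ix_i)$, and let $\theta$ range over a rectangle $R$. The limiting free energy exists, so C1 holds. Theorem 1 therefore applies even if $R$ contains the critical point and part of the coexistence line.

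The limit $\varphi$ has no known closed form, but its area is easy to bound. The vector $T/N_0$ lies in the triangle with vertices $(2,\pm1)$ and $(-2,0)$, which has area $4$. Hence $\int_R\det D^2\varphi\le4$, and the Cauchy–Schwarz inequality gives $\int_R\sqrt{\det D^2\varphi}\le2|R|^{1/2}$. The whole free energy surface can thus be estimated to within $\varepsilon$ from at most
$$(1+o(1))\,|R|^{1/2}\,\frac{N_0\log^2N_0}{\pi\varepsilon^2}$$
draws.

## Appendix: Proofs

Put $L=\sqrt N$. In the proofs of the two theorems we multiply $\theta$ by $L$ and divide $T$ by $L$. Both then lie in $[0,L]^2$, the product $\theta\cdot T$ is unchanged, and the Hessian of $\psi=\psi_\mu$ is divided by $N$. Let $\chi$ be a smooth radial probability density supported in the unit disc, and put $\chi_a(z)=a^{-2}\chi(z/a)$. Other notation is local to each proof.

### Proof of Theorem 1

For $u\in\mathbb R^2$ let
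$$F_u(\theta)=\psi(\theta)+\tfrac12|\theta-u|^2,\qquad\theta\in[0,L]^2,$$
and denote the minimizer by $\Phi_*(u)$ and the minimum by $M(u)$. Let $\mathcal K$ be the set of symmetric matrices $B$ with $0\preceq B\preceq I$. We use the following standard facts (Moreau, 1965). The map $\Phi_*$ is 1-Lipschitz, $M$ is convex, $\nabla M(u)=u-\Phi_*(u)$, and $D^2M\in\mathcal K$ almost everywhere. Also, $F_u(\theta)-M(u)\ge|\theta-\Phi_*(u)|^2/2$. The coordinate $u$ is Minty's parametrization of a monotone map (see Alberti and Ambrosio, 1999). Dudley (1974) used a similar device to approximate convex sets.

Fix an integer $k\ge2$ and $\eta\in(0,1/2]$. Divide $[-L,3L]^2$ into $4^k$ congruent squares $Q$, called tiles. Let $B_Q$ be the average of $D^2M$ over $Q$, and put
$$a(B)=\sqrt{\det(B-B^2)},\qquad \mathcal A_k(\mu)=N^{-1}\sum_Q|Q|\,a(B_Q).$$
We will construct a procedure such that, with probability tending to one uniformly in $\mu$,
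$$\|\hat\psi-\psi\|\le\varepsilon\quad\text{and}\quad n\le(\mathcal A_k(\mu)+c_0\sqrt\eta)\,n_*, \tag{A1}$$
where $c_0$ is an absolute constant. Constants $c,C$ may depend on the fixed tuning parameters, but not on $N$ or $\mu$. A constant $C_\eta$ depends on $\eta$ alone. The argument has seven steps.

1. We approximate $\Phi_*$ in a pilot study.
2. We smooth the approximation and obtain exponential moments for a draw.
3. We bound a weighted trace of its covariance matrix.
4. We define the main sample and the estimator on a tile.
5. We bound the largest error on a tile.
6. We join the tiles and obtain (A1).
7. We let $k\to\infty$ and identify the area.

**Step 1.** The pilot study combines weighted halving (Littlestone and Warmuth, 1994) with an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010).

Fix $u\in[0,2L]^2$. Take a $1/L$-net $\mathcal Y$ of $[0,L]^2$ with order $L^4$ points, each of initial weight one. Let $m=\lceil16\log_2|\mathcal Y|\rceil$. At time $i=1,\dots,m$, choose $\theta_i$ so that every closed half-plane containing it has at least one third of the total weight. Such a point exists by the centerpoint theorem. Draw $T_i\sim\pi_{\theta_i}$, put $\gamma_i=T_i+\theta_i-u$, and halve the weight of every $y\in\mathcal Y$ with $\gamma_i\cdot(y-\theta_i)\ge0$.

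Each time, the total weight is multiplied by at most $5/6$. So every net point is halved at least $m\log_2(6/5)-\log_2|\mathcal Y|\ge m/5$ times. Given $\theta$, let $\lambda$ be uniform on the times at which its nearest net point was halved. Since $|\gamma_i|\le3L$,
$$\sum_i\lambda_i\,\gamma_i\cdot(\theta_i-\theta)\le3 .$$
By the minimax theorem, a single probability vector $\lambda$ with all $\lambda_i\le5/m$ satisfies this inequality for every $\theta\in[0,L]^2$. The output is $\hat\theta_u=\sum_i\lambda_i\theta_i$.

Let $E_i$ be the log likelihood ratio of $\pi_{\Phi_*(u)}$ to $\pi_{\theta_i}$ at $T_i$. Then
$$F_u(\theta_i)-M(u)\le E_i+\gamma_i\cdot(\theta_i-\Phi_*(u)).$$
The conditional mean of $e^{E_i}$ is one, so $E\exp(\sum_iE_i^+)\le2^m$. Hence $\sum_iE_i^+\le2m$ with probability at least $1-e^{-m}$. On this event, convexity gives $F_u(\hat\theta_u)\le M(u)+13$.

If $u_j=0$, reset coordinate $j$ of $\hat\theta_u$ to $0$. If $u_j=2L$, reset it to $L$. This does not increase $F_u$, because $0\le\partial_j\psi\le L$.

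For $v\in\mathbb Z^2$ let $\bar v$ be the nearest point of $[0,2L]^2$. Run the above search at each of the $O(N)$ distinct points $\bar v$. This takes $O(N\log N)$ draws, and all the searches succeed with probability tending to one. The difference $F_v-F_{\bar v}$ is affine and is minimized at $\hat\theta_{\bar v}$. Hence $F_v(\hat\theta_{\bar v})\le M(v)+13$ for every $v\in\mathbb Z^2$.

Define $\Phi_0(y)=\hat\theta_{\bar v}$, where $v$ is the lattice point nearest to $y$. Convexity of $M$ gives
$$F_u(\theta)-M(u)\le F_v(\theta)-M(v)+|u-v|\,|\theta-\Phi_*(v)|+\tfrac12|u-v|^2 .$$
So there is an absolute constant $C_0$ such that, for all $u,y\in\mathbb R^2$,
$$|\Phi_0(y)-\Phi_*(y)|\le C_0,\qquad F_u(\Phi_0(y))\le M(u)+C_0(1+|y-u|^2). \tag{A2}$$
From now on we condition on a pilot study for which (A2) holds.

**Step 2.** Let $S\ge1$ be a constant, to be chosen in Step 3. Put $H=D^2(\chi_S*M)$, which takes values in $\mathcal K$. Let $\hat H$ be the symmetric part of $I-D(\chi_S*\Phi_0)$, which is computable from the pilot study. By (A2), $|\hat H-H|$ is at most an absolute constant times $1/S$.

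Fix a tile $Q$. Since $\chi_S*\Phi_0-\Phi_*$ is bounded, the divergence theorem shows that the average of $\hat H$ over $Q$ is $B_Q+o(1)$. Let $B$ be the point of $\mathcal K$ nearest to that average, and define
$$\Sigma=\sqrt{\det(B-B^2+\eta I)}\;(B-B^2+\eta I)^{-1}.$$
Then $\det\Sigma=1$, the eigenvalues of $\Sigma$ lie in $[\eta^{1/2},\eta^{-1/2}]$, and
$$\tfrac12\operatorname{tr}\big(\Sigma(B-B^2)\big)\le a(B)+\sqrt\eta . \tag{A3}$$

Let $Z_0$ have independent standard logistic coordinates. For $0\le s\le S$, let $Z_s$ be $Z_0$ plus an independent $N(0,2s\Sigma)$ vector, and call its density $k_s$. With $\Delta_\Sigma=\sum_{a,b}\Sigma_{ab}\partial_a\partial_b$, we have $\partial_sk_s=\Delta_\Sigma k_s$. Each derivative of the logistic density is bounded in absolute value by a multiple of that density, and convolution preserves this property. So each partial derivative of $k_s(y)$ in $(y,s)$ is bounded by $Ck_s(y)$. Define
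$$\Phi(u,s)=E\,\Phi_0(u+Z_s),\qquad G(u,s)=\psi(\Phi(u,s)),\qquad g(u)=G(u,0).$$
The functions $\Phi(\cdot,0)$ and $g$ do not depend on the tile.

Let $D\Phi$ be the $2\times3$ Jacobian in $(u,s)$. For $T\sim\pi_{\Phi(u,s)}$ put
$$Y=D\Phi^\top(T-u+\Phi),\qquad\omega=D\Phi^\top(u-\Phi).$$
The field $\omega$ is known, and $EY=\nabla G-\omega$. We claim that
$$E\,e^{c|Y|}\le C,\qquad\text{and}\qquad(u,s)\mapsto EY\ \text{ is $C$-Lipschitz}. \tag{A4}$$

To prove this, fix $(u,s)$, and let $l_y$ be the log likelihood ratio of $\pi_{\Phi_0(y)}$ to $\pi_\Phi$ at $T$. By (A2),
$$\begin{aligned}d_y&:=(\Phi_0(y)-\Phi)\cdot(T-u+\Phi)\\&=l_y+F_u(\Phi_0(y))-F_u(\Phi)-\tfrac12|\Phi_0(y)-\Phi|^2\\&\le l_y+C_0(1+|y-u|^2).\end{aligned}$$
Since $\int k_s(y-u)d_y\,dy=0$, the variable $R=\int k_s(y-u)|d_y|\,dy$ is at most $C+2\int k_s(y-u)l_y^+\,dy$. We have $Ee^{l_y}=1$, so Jensen's inequality gives $Ee^{R/2}\le C$.

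Any first or second derivative $\partial\Phi$ equals $\int\partial[k_s(y-u)](\Phi_0(y)-\Phi)\,dy$. Therefore $|\partial\Phi|\le C$ and $|\partial\Phi\cdot(T-u+\Phi)|\le CR$. This proves the first half of (A4). The second half follows from
$$\partial_bEY_a=E[\partial_a\partial_b\Phi\cdot(T-u+\Phi)]+\operatorname{Cov}(Y_a,Y_b)-\partial_a\Phi\cdot\partial_b(u-\Phi).$$

**Step 3.** Let $V(u,s)$ be the covariance matrix of the first two coordinates of $Y$, and put $\bar V=S^{-1}\int_0^SV\,ds$. Consider the Jensen gap
$$\Gamma(u,s)=E\,\psi(\Phi_0(u+Z_s))-G(u,s)\ge0 .$$
Both $\Phi$ and the first term of $\Gamma$ solve the heat equation $\partial_s=\Delta_\Sigma$. Since $D^2\psi$ is the covariance matrix of $T$, the chain rule gives
$$\operatorname{tr}(\Sigma V)=(\Delta_\Sigma-\partial_s)G=(\partial_s-\Delta_\Sigma)\Gamma . \tag{A5}$$

Put $\tau(y)=y-\Phi_0(y)$. We have $\psi(\Phi_0(y))\le M(y)+C_0-|\tau(y)|^2/2$ and $G(u,s)\ge M(u)-|E\tau(u+Z_s)|^2/2$. Thus
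$$\Gamma(u,s)\le C_0+EM(u+Z_s)-M(u)-\tfrac12E|\tau(u+Z_s)-E\tau(u+Z_s)|^2. \tag{A6}$$
In particular $\Gamma\le C_0+E|Z_s|^2/2\le C_\eta S$. It follows that $|\chi_S*\Delta_\Sigma\Gamma|\le C_\eta/S$.

Now take $s=S$ and write $Z=Z_S$. In the last term of (A6), use $|v|^2/2\ge BZ\cdot v-|BZ|^2/2$, together with $EZ=0$ and $|\tau-\nabla M|\le C_0$. This gives
$$\Gamma(u,S)\le C_\eta\sqrt S+E\big[M(u+Z)-M(u)-BZ\cdot\nabla M(u+Z)+\tfrac12|BZ|^2\big].$$
Convolve with $\chi_S$ and expand about $u$. The third derivatives of $\chi_S*M$ are $O(1/S)$. Also $E|Z|^3\le C_\eta S^{3/2}$ and $\operatorname{Cov}Z=2S\Sigma+O(1)$. Hence $\chi_S*\Gamma(\cdot,S)\le S\,q(H)+C_\eta\sqrt S$, where
$$q(H)=\operatorname{tr}\big(\Sigma(H-BH-HB+B^2)\big)=\operatorname{tr}\big(\Sigma[H-H^2+(H-B)^2]\big).$$
The function $q$ is affine, and it is nonnegative on $\mathcal K$. Integrating (A5) over $s$ and using $\Gamma(u,0)\ge0$, we obtain
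$$\chi_S*\operatorname{tr}(\Sigma\bar V)\le q(H)+C_\eta S^{-1/2}.$$

Define the known function $f=q(\hat H)/2+\eta$. Choose $S$, depending only on $\eta$, so large that $\chi_S*f$ varies by at most $\eta$ on each unit square and
$$\eta/2\le f\le C_\eta,\qquad\operatorname{tr}\big(\Sigma\,(\chi_S*\bar V)\big)\le2f . \tag{A7}$$

**Step 4.** Put
$$\varepsilon'=(1-\eta)\varepsilon,\qquad\kappa=\frac{(1+\eta)^2\log^2N}{2\pi\varepsilon'^2},\qquad\rho=\delta L .$$
Let $Q^+$ be the union of the unit lattice squares within distance $\eta^{-1/4}\rho$ of $Q$. Choose the constant $\delta>0$ so small that $|Q^+\setminus Q|(\sup f+\eta)\le\eta|Q|$ for large $N$.

For each unit square in $Q^+$, let $p$ be the least integer with $p^3\ge\kappa\max(\chi_S*f)$, the maximum being over that square. Divide the product of the square with $[0,S]$ into $p^3$ boxes by cutting each side into $p$ equal parts. Give each box the weight $w_i=p^{-3}$. Independently in each box, pick a uniform point $U_i$, draw from $\pi_{\Phi(U_i)}$, and form $Y_i$.

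Because $q$ is affine, the average of $\chi_S*f$ over $Q$ is $q(B)/2+\eta+o(1)$. By (A3), the tile uses at most
$$(1+o(1))\,\kappa|Q|\big(a(B_Q)+\sqrt\eta+3\eta\big)$$
draws. Summing over tiles and adding the pilot study gives the second assertion of (A1).

Let $r>0$ be a small constant, to be chosen in Step 6, and put $\chi^\Sigma_a(z)=\chi_a(\Sigma^{-1/2}z)$. Differentiating in the radius shows that, for any smooth $h$,
$$(\chi_r^\Sigma*h-\chi_\rho^\Sigma*h)(x)=-\int j^\circ(z)\cdot\nabla h(x+z)\,dz,$$
where
$$j^\circ(z)=z\int_r^\rho\chi_t^\Sigma(z)\,\frac{dt}t=\frac{\beta(z)\,z}{2\pi|\Sigma^{-1/2}z|^2}.$$
Here $0\le\beta\le1$, and $\beta(z)=0$ when $|\Sigma^{-1/2}z|\ge\rho$. Moreover $|j^\circ(z)|\le C(1+|z|)^{-1}$ and $|Dj^\circ(z)|\le C(1+|z|)^{-2}$.

Let $\tilde g=S^{-1}\int_0^SG\,ds$, so that $\tilde g-g=S^{-1}\int_0^S(S-s)\partial_sG\,ds$. Let $x_0$ be the center of $Q$, and put $c_Q=(\chi^\Sigma_\rho*\tilde g)(x_0)$. For $x\in Q$, apply the preceding identity to $\tilde g$ and then translate from $x_0$ to $x$. The result is
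$$(\chi_r^\Sigma*g)(x)-c_Q=\frac1S\int_0^S\!\!\int_{Q^+}j_x\cdot\nabla G\,du\,ds, \tag{A8}$$
where
$$j_x(u,s)=\Big(-j^\circ(u-x)+(x-x_0)\int_0^1\chi^\Sigma_\rho\big(u-x_0-t(x-x_0)\big)dt,\ \ -(S-s)\chi_r^\Sigma(u-x)\Big).$$
We estimate (A8) without bias by
$$\frac1S\iint j_x\cdot\omega+\sum_iw_i\,j_x(U_i)\cdot Y_i .$$
Call its error $\mathcal E(x)$. We compute this estimate for $x$ in a grid $\mathcal X\subset Q$ of mesh $r$.

**Step 5.** The translation term in $j_x$ is $O(1/L)$, with derivative $O(1/L^2)$. The last coordinate of $j_x$ is bounded and has bounded support. These two terms therefore contribute $O(1/\kappa)$ to the variance of $\mathcal E(x)$, including their cross terms with $j^\circ$.

The diameters of the boxes tend to zero. By (A4), the variation of $j_x\cdot EY$ within boxes contributes $o(\log L)/\kappa$. Finally, Jensen's inequality gives $w_i\le1/(\kappa\,\chi_S*f)\le\kappa^{-1}\chi_S*(1/f)$ throughout box $i$. Hence
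$$\begin{aligned}\kappa\operatorname{Var}\mathcal E(x)&\le\int j^\circ(u-x)^\top\bar V(u)\,j^\circ(u-x)\,\big(\chi_S*(1/f)\big)(u)\,du+o(\log L)\\&=\int j^\circ(u-x)^\top\frac{(\chi_S*\bar V)(u)}{f(u)}\,j^\circ(u-x)\,du+o(\log L).\end{aligned} \tag{A9}$$
The second line holds because $\bar V$ is bounded and the derivative of $j^\circ j^{\circ\top}$ is $O((1+|z|)^{-3})$.

For the rest of this step we use the area-preserving coordinates $\Sigma^{-1/2}u$ and identify the plane with $\mathbb C$. By (A7), the positive semidefinite matrix $W=\Sigma^{1/2}(\chi_S*\bar V)\Sigma^{1/2}/f$ has trace at most $2$. With $\nu=(W_{11}-W_{22})/2+iW_{12}$, we therefore have
$$|\nu|\le1,\qquad z^\top Wz\le|z|^2+\operatorname{Re}(\nu\bar z^2).$$
Set $\nu$ to zero outside the $\rho$-neighborhood of the tile, and define
$$b(x)=\frac1\pi\operatorname{Re}\int_{|z|>1}\frac{\nu(x+z)}{z^2}\,dz,$$
where $dz$ denotes area. The region $|z|>\rho$ contributes $O(1)$ when $x$ is in the tile. So (A9) gives, for large $N$,
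$$\operatorname{Var}\mathcal E(x)\le v(x):=\frac{1+\eta}{2\pi\kappa}\Big(\log L+\frac{b^+(x)}2\Big). \tag{A10}$$

The trivial bound $b\le2\log L+C$ would cost a factor of two. We show that $b$ is large only at few points. Let
$$\mathcal Bh(x)=-\frac1\pi\,\mathrm{p.v.}\!\int \frac{h(x+z)}{z^2}\,dz$$
be the Beurling transform. We use the following theorem of Astala (1994); see also Eremenko and Hamilton (1995). *There is an absolute constant $\alpha$ such that, for every disc $\mathbb D$ and every measurable $E\subset\mathbb D$,*
$$\int_{\mathbb D}|\mathcal B1_E|\le|E|\log\frac{\alpha|\mathbb D|}{|E|}.$$

The transform of the indicator of the unit disc is $-z^{-2}1_{\{|z|>1\}}$. Hence $b=-\operatorname{Re}\mathcal B\tilde\nu$, where $\tilde\nu$ is the average of $\nu$ over unit discs. Take $\mathbb D$ of radius $CL$, containing the $(\rho+1)$-neighborhood of the tile, and let $E=\mathbb D\cap\{b>t\}$. The kernel of $\mathcal B$ is even and $|\tilde\nu|\le1$, so
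$$t|E|\le\Big|\int\tilde\nu\,\mathcal B1_E\Big|\le|E|\log\frac{\alpha|\mathbb D|}{|E|}.$$
Thus $|E|\le CL^2e^{-t}$. In addition, $|b(x)-b(x')|\le C$ for $|x-x'|\le1$, because the two kernels differ by a function with bounded $L^1$ norm. Together with $b\le2\log L+C$, these facts give
$$\sum_{x\in\mathcal X}e^{b^+(x)}\le CL^2\log L. \tag{A11}$$

For $|\lambda|=O(\log L)$ we have $\lambda w_i\to0$. So (A4) yields
$$\log Ee^{\lambda\mathcal E(x)}\le\tfrac12\lambda^2v(x)+C|\lambda|^3\sum_iw_i^3\sup_{\text{box }i}|j_x|^3=\tfrac12\lambda^2v(x)+O(|\lambda|^3/\kappa^2),$$
and the last term tends to zero. Take $\lambda=\pm\varepsilon'/v(x)$, and put $y=b^+(x)/(2\log L)\in[0,2]$. Since $1/(1+y)\ge\max(1-y,1/3)$,
$$P(|\mathcal E(x)|>\varepsilon')\le3\exp\Big(-\frac{2(1+\eta)\log L}{1+y}\Big)\le3L^{-2-2\eta/3}e^{b^+(x)} .$$
By (A11), $\max_{\mathcal X}|\mathcal E|\le\varepsilon'$ with probability tending to one. Also, (A10) shows that $\mathcal E(x)=o_P(1)$ at any one point.

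**Step 6.** By (A4), the difference $g(u)-g(u')$ equals the known line integral of $\omega(\cdot,0)$ from $u'$ to $u$, up to an error $C|u-u'|$. Let $x$ be the point of $\mathcal X$ nearest to $u\in Q$. Averaging over $u'$ with density $\chi_r^\Sigma(u'-x)$ turns the estimate of (A8) into an estimate of $g(u)-c_Q$. Its error is $\mathcal E(x)+O(r)$, with an implied constant that does not depend on $r$.

On the sides $u_j=-L$ and $u_j=3L$, coordinate $j$ of $\Phi(u,0)$ is within $Le^{1-L}$ of $0$ and of $L$, respectively. This follows from the resetting in Step 1 and the logistic tails. In particular $g(-L,-L)=o(1)$.

Shift the estimate on the corner tile so that it vanishes at $(-L,-L)$. Then, along a fixed spanning tree of the tiles, shift each estimate to agree with its predecessor at a common corner. Each of these boundedly many links adds an error $O(r)+o_P(1)$. Choose $r$ so that all the $O(r)$ terms total at most $\eta\varepsilon/2$. We obtain $\hat g$ with
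$$\sup|\hat g-g|\le(1-\eta/2)\varepsilon+o_P(1).$$

By the Poincaré–Miranda theorem, every $\theta\in[0,L]^2$ is within $2Le^{1-L}$ of some $\Phi(u,0)$ with $u\in[-L,3L]^2$. Set $\hat\psi(\theta)=\hat g(u)$ for such a $u$. Since $\psi$ is $2L$-Lipschitz, (A1) follows.

**Step 7.** We have $a\le1/4$ on $\mathcal K$. On a tile outside $[0,2L]^2$, one coordinate of $\Phi_*$ is constant, so $a(B_Q)=0$. Hence $\mathcal A_k(\mu)\le1$.

Take $\eta=1/k$. Since (A1) is uniform in $\mu$, it remains valid when $k=k_N\to\infty$ slowly enough, at a rate that does not depend on $\mu$. Stop the procedure if it would exceed $(1+c_0k_N^{-1/2})n_*$ draws. This proves Parts 1 and 3.

For Part 2, note that $B\mapsto B-B^2$ is concave in the matrix order. The function $\sqrt{\det}$ is concave and increasing on positive semidefinite $2\times2$ matrices. So $a$ is concave, and $\mathcal A_k(\mu)$ is nonincreasing in $k$.

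Return to the original units, and let $\Phi_\varphi(u)$ minimize $\varphi(\theta)+|\theta-u|^2/2$ over $\Theta$. The convergence in C1 is uniform, because the functions have a common Lipschitz constant. By strong convexity, the minimizers for $N^{-1}\psi_{\mu_N}$ converge uniformly to $\Phi_\varphi$. By the divergence theorem, the tile averages of their derivatives converge for each fixed $k$. Using monotonicity in $k$, the identity $a(I-B)=a(B)$, and Lebesgue's differentiation theorem, we get
$$\limsup_N\mathcal A_{k_N}(\mu_N)\le\lim_k\lim_N\mathcal A_k(\mu_N)=\int_{[-1,3]^2}a(D\Phi_\varphi)\,du .$$

Almost every $\theta\in\Theta$ has exactly one preimage, namely $u=\theta+\nabla\varphi(\theta)$, and there $D\Phi_\varphi(u)=(I+D^2\varphi(\theta))^{-1}$. At such points
$$a(D\Phi_\varphi)=\det(D\Phi_\varphi)\sqrt{\det D^2\varphi(\theta)} .$$
The remaining points $u$ are mapped into a null set, so $\det D\Phi_\varphi=0$ at almost all of them. The area formula now shows that the integral equals $\mathcal A(\Theta)$. $\square$

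### Proof of Theorem 2

Fix $\delta\in(0,1)$. A small $\eta\in(0,1/6)$ and a large integer $K$, both depending only on $\delta$, will be chosen in Step 3. By C2 we can find finitely many disjoint open squares with the following properties. They have closures in $O$ and diameters less than $\delta$ in the original units. They carry all but $\delta$ of $\mathcal A(O)$. On each square there is a positive definite matrix $\Omega$ such that, for large $N$, both $D^2\varphi$ and the rescaled $D^2\psi$ lie between $(1-\eta)\Omega$ and $(1+\eta)\Omega$.

We will construct a prior that gives $\mathcal N(\mu_N)$ probability tending to one and under which, for each of these squares $U$,
$$P\big(\text{error}\le\varepsilon,\ n(U)\le(1-\delta)\mathcal A(U)n_*\big)\to0. \tag{A12}$$
This suffices. For large $N$, some $\mu'_N\in\mathcal N(\mu_N)$ then gives probability at most $\delta$ to the union of these events. Let $\delta=\delta_N\to0$ slowly. The squares contained in a fixed open subset of $O$ carry all but $o(1)$ of its area, and the theorem follows.

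The proof of (A12) has five steps.

1. We build the prior from logarithmic bumps.
2. We bound the information in one draw.
3. Given the data, we find many bumps of height greater than $\varepsilon$ about which there is little information.
4. We show that adding one of them at random hardly changes the posterior.
5. We conclude that the posterior cannot concentrate within $\varepsilon$ of any surface.

Step 4 adapts the truncated second moment method for log-correlated Gaussian fields (Kistler, 2015; Berestycki, 2017). We apply it to the posterior, because conditioning on the data fixes the design, however it was chosen.

**Step 1.** Put $\ell=L^{1/K}$, $J=K-4$, and $r_j=L\ell^{-3-j}$ for $-1\le j\le J$. Thus $r_J=\ell$.

For a square $U$, use the coordinates $y=\Omega^{-1/2}t$, and put $y(\theta)=\Omega^{-1/2}\nabla\psi(\theta)$. This map is bi-Lipschitz on $U$, with Jacobian at least $(1-\eta)^2\sqrt{\det\Omega}$. Let $U'$ be the concentric square with $1-\eta$ times the area of $U$, and let $\Lambda=\ell\mathbb Z^2\cap y(U')$. For large $N$,
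$$|\Lambda|\ell^2\ge(1-5\eta)N\mathcal A(U).$$

Let $\zeta$ be smooth, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[1-\eta,\infty)$, with $0\le\zeta'\le1+3\eta$. For $x\in\Lambda$ and $1\le j\le J$ define
$$v_{x,j}(y)=\zeta\Big(\frac{\log(r_{j-1}/|y-x|)}{\log\ell}\Big).$$
For a coefficient vector $\xi$, let $h_\xi=\sum\xi_{x,j}v_{x,j}$, where the sum includes the bumps of all the squares. Write $\pi_{\theta,\xi}$ and $\psi_\xi$ for the quantities (1.1) of the model $e^{h_\xi}\mu_N$. Under the prior, the coefficients are independent standard normal variables.

Let $\mathcal G_c$ be the set of $\xi$ for which $h_\xi$ has Lipschitz constant at most $c/\log N$ in the rescaled variable $t$. Then $\mathcal G_1$ corresponds to (3.1). At any point, a first derivative of $h_\xi$ is normal with variance at most $C\ell^{-2}\log L$. With probability tending to one, all second derivatives are bounded by $L^3$. A union bound over a grid of mesh $L^{-4}$ shows that $P(\mathcal G_1)\to1$. Each single bump has Lipschitz constant $O(1/\ell)$.

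**Step 2.** Fix a square $U$, and let $\xi\in\mathcal G_3$. Call a quantity *negligible* if it is uniformly $O(\exp(-L^c))$ for some $c>0$. A sum of $N^2$ negligible terms is negligible.

First suppose that $\theta\notin U$. Let $x=y(\theta_x)\in\Lambda$. The segment from $\theta_x$ to $\theta$ stays in $U$ for a length of at least $cL$, so
$$\psi(\theta)-\psi(\theta_x)-\nabla\psi(\theta_x)\cdot(\theta-\theta_x)\ge cL^2 .$$
Since $r_0=o(L)$, the log likelihood ratio of $\pi_{\theta_x}$ to $\pi_\theta$ is at least $cL^2/2$ on the support of $v_{x,j}$. The perturbation $h_\xi$ changes probabilities by a factor of at most $e^L$. So this support has negligible probability under $\pi_{\theta,\xi}$.

Next suppose that $\theta\in U$. The Hessian of $\psi$ is bounded near the closure of $U$, so $E_\theta e^{|T-\nabla\psi(\theta)|}\le C$. The density of $\pi_{\theta,\xi}$ with respect to $\pi_\theta$ is at most $(1+o(1))\exp(3|T-\nabla\psi(\theta)|/\log N)$. Under $\pi_{\theta,\xi}$, the vector $y-y(\theta)$ therefore has a bounded exponential moment, and its second moment matrix is at most $(1+2\eta)I$. In particular, its length exceeds $\sqrt\ell$ with negligible probability.

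It follows that the standard deviation of $v_{x,j}$ under $\pi_{\theta,\xi}$ is negligible unless $\theta\in U$ and $r_j<|y(\theta)-x|\le r_{j-1}$. In that case Taylor's formula gives
$$\operatorname{sd}_{\theta,\xi}(v_{x,j})\le\frac{1+5\eta}{|y(\theta)-x|\log\ell}. \tag{A13}$$

**Step 3.** Condition on the data and on any randomization. From here on, $P$ and $E$ refer to the posterior, and $p$ is its density. We may restrict attention to data for which $n(U)\le(1-\delta)\mathcal A(U)n_*$. By Markov's inequality we may also assume that $P(\mathcal G_1)=1-o(1)$. All estimates below are uniform over such data.

The rules for choosing reference points and for stopping cancel from the posterior. So the Hessian of $-\log p$ at $\xi$ is the bilinear form
$$\langle w,w'\rangle_\xi=w\cdot w'+\sum_{i=1}^n\operatorname{Cov}_{\theta_i,\xi}(h_w,h_{w'}).$$

For the draws with $\theta_i\in U$, put $y_i=y(\theta_i)$. Define
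$$b_j(x)=\sum_{i:\ r_j<|y_i-x|\le r_{j-1}}\frac1{(|y_i-x|\log\ell)^2},\qquad b_*=\frac{4K^2\log\ell}{\varepsilon^2}.$$
Compare the lattice sum with an integral, and use $\log N=2K\log\ell$. For small $\eta$ this gives
$$\frac1{|\Lambda|}\sum_{x\in\Lambda}\frac1J\sum_jb_j(x)\le(1+o(1))\frac{2\pi\,n(U)}{|\Lambda|\ell^2\log\ell}\le(1-0.9\delta)\,b_* .$$
Similarly, the average over $x$ of $\#\{i:|y_i-x|\le r_j\}$ is at most $Cr_j^2\log^2L$. By Markov's inequality, there is a set $\Lambda'\subset\Lambda$ with $|\Lambda'|\ge\delta|\Lambda|/3$ on which
$$\frac1J\sum_jb_j(x)\le(1-\delta/2)b_*,\qquad\#\{i:|y_i-x|\le r_j\}\le r_j^2\log^3L\quad(0\le j\le J). \tag{A14}$$

For $x\in\Lambda'$, let $w_x$ be the coefficient vector whose only nonzero entries are
$$(w_x)_{x,j}=\frac{2\sqrt{\log\ell}}{(1+5\eta)\sqrt{b_j(x)+\delta b_*/4}},\qquad1\le j\le J .$$
These entries are bounded. Their sum $H_x$ is the value of $h_{w_x}$ near $x$. By Jensen's inequality and (A14),
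$$H_x\ge\varepsilon_1:=\frac JK\,\frac{\varepsilon}{(1+5\eta)\sqrt{1-\delta/4}} .$$
Choose $\eta$ and $K$ so that $\varepsilon_1>\varepsilon$.

Let $w_x^j$ retain the entries at levels $1,\dots,j$, and put $\bar w_x^j=w_x-w_x^j$. For $\xi\in\mathcal G_3$, $0\le j\le J$ and $x,x'\in\Lambda'$,
$$\begin{aligned}&\langle w_x^j,w_x^j\rangle_\xi\le4j\log\ell+C,\\&\langle w_x^j,\bar w_x^j\rangle_\xi=o(1),\\&\langle w_x,\bar w_{x'}^j\rangle_\xi=o(1)\quad\text{if }|x-x'|\ge r_{j-1}.\end{aligned} \tag{A15}$$
The first two lines follow from (A13), because each $y_i$ lies in at most one annulus about $x$.

For the third line, only draws with $|y_i-x'|\le r_j$ matter. At each of them $h_{w_x}$ has variance at most $C/r_{j-1}^2$. By (A14), these variances sum to at most $C\ell^{-2}\log^3L$. The variances of $h_{\bar w^j_{x'}}$ sum to $O(\log L)$, and the Cauchy–Schwarz inequality gives the claim.

**Step 4.** Put $R_w(\xi)=p(\xi-w)/p(\xi)$. Then $ER_w=1$ for every $w$, and
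$$R_wR_{w'}=R_{w+w'}\exp\int_0^1\!\!\int_0^1\langle w,w'\rangle_{\xi-sw-tw'}\,ds\,dt. \tag{A16}$$
If $\xi\in\mathcal G_2$, all the shifts of $\xi$ used below lie in $\mathcal G_3$. Define
$$A_x=\big\{\xi\in\mathcal G_2:\ R_{w_x^j}\le\ell^{2j+1}\text{ for }1\le j\le J\big\},\qquad Z=\frac1{|\Lambda'|}\sum_{x\in\Lambda'}R_{w_x}1_{A_x}.$$

We first show that $EZ\to1$. Since $\mathcal G_1+w_x\subset\mathcal G_2$, we have $E(R_{w_x}1_{\mathcal G_2})\to1$. Fix $j$, and let $I=4j\log\ell+C$. For $\xi\in\mathcal G_2$, put $\phi(s)=-\log p(\xi-\bar w_x^j-sw_x^j)$. By (A15), $\phi''\le I$ on $[0,2]$. So for $0<\lambda\le1$,
$$\phi(1+\lambda)\le\phi(1)+\lambda(\phi(1)-\phi(0))+\lambda(1+\lambda)I/2 .$$
By (A15) and (A16), $\log R_{w_x^j}=\phi(0)-\phi(1)+o(1)$. Therefore, on $\mathcal G_2$,
$$R_{w_x}R_{w_x^j}^\lambda\le C\ell^{2j\lambda(1+\lambda)}R_{w_x+\lambda w_x^j}.$$
Taking expectations, with $\lambda=1/(4K)$, gives
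$$E\big(R_{w_x};\ \mathcal G_2,\ R_{w_x^j}>\ell^{2j+1}\big)\le C\ell^{2j\lambda^2-\lambda}\le C\ell^{-\lambda/2}.$$
Thus $EZ\to1$.

For the second moment, take $x,x'\in\Lambda'$. Let $j$ be the least index in $\{0,\dots,J\}$ with $|x-x'|\ge r_{j-1}$. If there is none, let $j=J$, and note that $\bar w_{x'}^J=0$. On $A_x\cap A_{x'}$, (A15) and (A16) give
$$R_{w_x}R_{w_{x'}}=e^{o(1)}R_{w_{x'}^j}R_{w_x+\bar w_{x'}^j}.$$
The expectation over this event is at most $1+o(1)$ if $j=0$, and at most $2\ell^{2j+1}$ if $j\ge1$.

A pair with index $j\ge1$ has $|x-x'|<r_{j-2}$. The proportion of such pairs is at most $C(r_{j-2}/L)^2=C\ell^{-2j-2}$. Hence $EZ^2\le1+o(1)$, and so $E|Z-1|\to0$.

The same argument applies to $-w_x$. For either sign, and uniformly over Borel sets $D$, we conclude that
$$P(\xi\in D)\le\frac1{|\Lambda'|}\sum_{x\in\Lambda'}P(\xi\pm w_x\in D)+o(1). \tag{A17}$$

**Step 5.** Let $\xi\in\mathcal G_1$. We have
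$$\psi_{\xi\pm w_x}(\theta)-\psi_\xi(\theta)=\log E_{\theta,\xi}\,e^{\pm h_{w_x}}-\log E_{0,\xi}\,e^{\pm h_{w_x}} .$$
By Step 2, this equals $\pm H_x+o(1)$ at $\theta=\theta_x$. It is $o(1)$ unless $\theta\in U$ and $|y(\theta)-x|\le r_0$.

Put $D_t=\{\xi:\|\hat\psi-\psi_\xi\|\le t\}$, and fix $t<t'\le\varepsilon_1$. The vectors $\xi+w_x$ and $\xi-w_x$ cannot both lie in $D_t$, because their surfaces differ by $2H_x+o(1)$ at $\theta_x$.

If $\xi\notin D_{t'}$, choose a point at which the error of $\hat\psi$ exceeds $t'$. For all but a proportion $O(r_0^2/L^2)$ of the $x\in\Lambda'$, the two shifts change the surface there by $o(1)$. For those $x$, neither shifted vector lies in $D_t$. Adding the two versions of (A17) therefore gives
$$2P(D_t)\le P(D_{t'})+o(1).$$
For any fixed $m$, iterate this over $m$ equal steps from $\varepsilon$ to $\varepsilon_1$. The result is $P(D_\varepsilon)\le2^{-m}+o(1)$. Since $m$ is arbitrary, averaging over the data proves (A12). $\square$

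### Proof of Corollary 1

We work in the original units. In both parts the procedure may be stopped after $N^2$ draws without affecting the conclusion.

For Part 1, extend $\varphi$ to a convex function on $\mathbb R^2$ with subgradients in $[0,1]^2$. A subsequential limit of $N^{-1}\psi_{\mu_N}$ on $\mathbb R^2$ provides such an extension. Put
$$\varphi_\delta(\theta)=(1-\delta)(\chi_\delta*\varphi)(\theta)+\tfrac\delta2|\theta|^2 .$$
This function is smooth and strongly convex, and its gradient maps $(0,1)^2$ into $(0,1)^2$. Let $\varphi_\delta^*$ be its Legendre transform, and consider the measures $\exp\{-N\varphi_\delta^*(t/N)\}\,dt$ on $[0,N]^2$. By Laplace's method they satisfy C1 and C2, with limit $\varphi_\delta-\varphi_\delta(0)$ and $O=(0,1)^2$.

As $\delta\to0$, we have $\varphi_\delta\to\varphi$ uniformly on $\Theta$ and $D^2\varphi_\delta\to D^2\varphi$ almost everywhere. By Fatou's lemma, the lower limit of the areas of $\varphi_\delta$ is at least $\mathcal A(\Theta)$. Apply Theorem 2 with $U=O$ for each $\delta$, and let $\delta=\delta_N\to0$ slowly. The resulting models have limit $\varphi$ and the stated property.

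For Part 2, take the sequence $\mu'_N$ of Theorem 2. For every relatively open $U\subset\Theta$, the theorem applied to $U\cap O$ gives
$$\frac{n(U)}n\ge\frac{\mathcal A(U)}{\mathcal A(\Theta)}-o_P(1).$$
The conclusion follows from the portmanteau theorem. $\square$
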